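\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Wendland covariance functions of minimal exponent, their differences, and the arithmetic of their supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weighted differences of two rescaled copies of a Wendland function, and ask how their positive definiteness on $\R^m$ depends on the ratio of the two supports. We treat the case where the exponent takes its least admissible value $n$ and this value is an integer, $n\ge2$. This covers the classical Wendland functions in odd dimensions, apart from the triangle, and the missing Wendland functions in even dimensions. The answer is arithmetic. For $n\ge3$ and large ratios, the least admissible weight, suitably normalized, behaves like Thomae's function: it equals $W=(2^{n-1}+1)/(2^{n-1}-1)$, except at the fractions in two explicit parity classes, where it is smaller. Consequently, for $n\ge3$ and almost every power weight in a certain interval, the admissible ratios form a half-line together with an infinite sequence of isolated rational numbers. Below an explicit threshold, the ratios that admit the weight $W$ form a Lebesgue null set. Its Hausdorff dimension exceeds $1/2$ for $n=2$ and $n=3$, and tends to $1$ as $n\to\infty$.
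\end{abstract}

\section{Introduction}

Compactly supported positive definite functions lead to sparse matrices, and for this reason they are widely used in scattered data interpolation and in kriging. The functions of Askey \cite{askey} and Wendland \cite{wen} are the usual choices in both fields. They were extended by Gneiting \cite{gneiting} and Schaback \cite{schaback}, and all of them belong to the class of Buhmann \cite{buhmann}. As usual, $\Phi_m$ stands for the continuous functions $\varphi$ on $[0,\infty)$ for which $\varphi(\|\cdot\|)$ is positive definite on $\R^m$.

Porcu, Zastavnyi and Bevilacqua \cite{pzb} built new covariances from a generalized Wendland function $h$ by forming
\begin{equation}\label{diff}
\beta_2^{\varepsilon}h(x/\beta_2)-\beta_1^{\varepsilon}h(x/\beta_1),\qquad \beta_2>\beta_1>0 .
\end{equation}
They gave conditions under which \eqref{diff} lies in $\Phi_m$ for all ratios $a=\beta_2/\beta_1$ at once, and this line was continued in \cite{zp,z19,fpbk}. For a single ratio, \cite[Theorem~3]{pzb} translates the question into one about complete monotonicity, and leaves that one undecided. We ask here what the set of admissible ratios looks like. We do so for the Wendland functions of minimal degree, to which the sufficient conditions of \cite{pzb} do not apply.

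The best known of these functions, $\varphi(x)=(1-x)_+^4(1+4x)$ on $\R^3$, already shows what happens. For this function our results read as follows.
\begin{enumerate}
\item Let $a\ge4$. The least $\lambda$ with $\lambda a^3\varphi(x/a)-\varphi(x)\in\Phi_3$ is $5/3$, unless $a$ is a reduced fraction with odd numerator $p$. In that case it is smaller, by an amount of exact order $p^{-2}$.
\item For almost every $\varepsilon\in(3,3.36)$, the numbers $a>1$ with $a^{\varepsilon}\varphi(x/a)-\varphi(x)\in\Phi_3$ form a closed half-line together with an infinite sequence of rational numbers increasing to its endpoint.
\item The numbers $a\in(1,3)$ with $\frac53a^3\varphi(x/a)-\varphi(x)\in\Phi_3$ form a set of measure zero and of Hausdorff dimension greater than $1/2$.
\end{enumerate}
The cause is that the spectral density, divided by its power-law trend, oscillates forever. Positive definiteness depends on how closely the peaks of one density meet the troughs of the other, which is a question of Diophantine approximation. The nearest precedent that we know is the work of Manov and Zastavnyi \cite{mz} on piecewise linear functions on the line, where integer ratios are exceptional.

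Section 2 fixes the notation and states the problem. Section 3 contains the results and their proofs. Section 4 relates them to earlier work and says what is left open.

\section{Wendland functions. Statement of the problem}

\subsection{The functions of minimal exponent}

For $\mu\ge1$ and $\nu>1/2$, let
\[
h_{\mu,\nu}(x)=\int_{x}^1(s^2-x^2)^{\nu-1}(1-s)^{\mu-1}\,ds,\qquad 0\le x<1,
\]
and let $h_{\mu,\nu}(x)=0$ for $x\ge1$. Given $m\in\N$, put $n=(m-1)/2+\nu$. When $n\ge1$, one has $h_{\mu,\nu}\in\Phi_m$ if and only if $\mu\ge n$; see \cite{zt} and \cite[Remark~2]{pzb}. {\em Throughout, $n$ is an integer, $n\ge2$, and $h=h_{n,\nu}$.} Up to a constant factor, $h$ is then a Wendland function of minimal degree \cite{wen} if $m$ is odd, and a missing Wendland function \cite{schaback} if $m$ is even. The example of the Introduction has $m=3$, $\nu=2$ and $n=3$.

We shall use the constants
\[
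\rho=2^{1-n},\qquad W=\frac{1+\rho}{1-\rho},\qquad
a_n=\left(W\,\frac{2^{n+1}(n-2)+2n+5}{2^{n+1}(n-2)-2n-5}\right)^{1/2}\quad(n\ge3),
\]
and $a_2=\infty$. Unless stated otherwise, $c$, $C$ and implied constants may depend on $n$.

\subsection{Their Fourier and Laplace transforms}

Let $\F_m(h)$ be the radial part of the Fourier transform of $h(\|\cdot\|)$ on $\R^m$, and let $L$ be the Laplace transform. We need one known identity, due to Zastavnyi and Trigub \cite{zt} (see \cite[Section~2.2]{pzb}): with a constant $C(m,\mu,\nu)>0$,
\begin{equation}\label{lap}
L\big(t^{2n+\mu-1}\F_m(h_{\mu,\nu})(t)\big)(x)=C(m,\mu,\nu)\,x^{-\mu}(1+x^2)^{-n}.
\end{equation}
The function $Z(x)=1/(x+x^3)$ is the Laplace transform of $g_1(t)=1-\cos t$. Let $g_n$ be the $n$-fold convolution of $g_1$ on $[0,\infty)$. Then \eqref{lap} gives
\begin{equation}\label{G}
\F_m(h)(t)=c\,t^{-2n}G(t),\qquad G(t):=(n-1)!\,t^{1-n}g_n(t),\qquad c>0 .
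\end{equation}
The function $t^{-2n}G(t)$ is smooth and strictly positive on $[0,\infty)$. Since $g_1(t)\le t^2/2$, it is at most $(n-1)!/(3n-1)!$.

Taking the residues of $e^{xt}Z(x)^n$ at $0$ and $\pm i$, we obtain
\begin{equation}\label{dec}
G(t)=M(t)+\rho A(t)\cos\big(t+\omega(t)-\pi n\big),
\end{equation}
where $A\ge0$, $\omega(\infty)=0$, and
\begin{equation}\label{MA}
\begin{split}
M(t)&=\sum_{0\le 2j<n}(-1)^j\binom{n+j-1}{j}\frac{(n-1)!}{(n-1-2j)!}\,t^{-2j},\\
A(t)e^{i\omega(t)}&=\sum_{0\le j<n}c_j\,\frac{(n-1)!}{(n-1-j)!}\Big(\frac it\Big)^j .
\end{split}
\end{equation}
Here $\sum c_jz^j=(1-z)^{-n}(1-z/2)^{-n}$, so that $c_1=3n/2$ and $c_2=(9n^2+5n)/8$. Hence, as $t\to\infty$,
\begin{equation}\label{asy}
M=1-\frac{b_0}{t^2}+O(t^{-4}),\quad \omega=\frac{b_1}{t}+O(t^{-3}),\quad A=1+\frac{b_2}{t^2}+O(t^{-4}),
\end{equation}
with
\[
b_0=n(n-1)(n-2),\qquad b_1=\tfrac32n(n-1),\qquad b_2=\tfrac14n(n-1)(2n+5).
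\]
In particular $G(t)=1+\rho\cos(t-\pi n)+O(1/t)$, and this relation may be differentiated. It follows that $|G'(t)/G(t)|\le C(1+1/t)$ on $(0,\infty)$.

The identity $(x+x^3)(Z^n)'+n(1+3x^2)Z^n=0$ means that $t(g_n'''+g_n')=(n-1)(3g_n''+g_n)$. In terms of $G$, this is
\begin{equation}\label{ode}
G'''+\kappa G'=\frac{n-2}{3}\,\kappa'G,\qquad \kappa(t):=1-\frac{3n(n-1)}{t^2}.
\end{equation}

\begin{remark}\label{incr}
{\rm By \eqref{ode}, the function $G''+\kappa G$ has the positive derivative $\frac{n+1}3\kappa'G$, and it tends to $0$ at the origin. So $G''>0$ wherever $\kappa\le0$, and $G$ increases on $(0,\sqrt{3n(n-1)}\,]$.}
\end{remark}

\subsection{Statement of the problem}

\begin{problem}\label{pb}
{\rm For $a\ge1$, let $w(a)$ be the least $\lambda$ such that
\[
\lambda\,a^{2\nu-1}h(x/a)-h(x)\in\Phi_m .
\]
Describe the function $w$. For a given $\varepsilon$, describe the set $S_\varepsilon$ of the ratios $a=\beta_2/\beta_1>1$ for which \eqref{diff} belongs to $\Phi_m$.}
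\end{problem}

By \eqref{G}, the Fourier transform of $a^{2\nu-1}h(\cdot/a)$ is $c\,t^{-2n}G(at)$. Bochner's theorem therefore gives
\begin{equation}\label{w}
w(a)=\sup_{t>0}\frac{G(t)}{G(at)}<\infty,\qquad S_\varepsilon=\{a>1:\ w(a)\le a^{\varepsilon-2\nu+1}\}.
\end{equation}
The weight $W$ turns out to be critical, and we put
\[
E=\{a>1:\ w(a)\le W\}.
\]
As a supremum of continuous functions, $w$ is lower semicontinuous. Thus $E$ is closed in $(1,\infty)$.

\section{Structure of the solution}

\subsection{Reduction to Diophantine approximation}

For large $t$, the peaks of $G$ lie near $\pi k$ and its troughs lie near $\pi l$, where $(k,l)$ runs over
\[
\Lambda=\{(k,l)\in\Z^2:\ k\equiv n,\ \ l\equiv n+1 \pmod 2\}.
\]
Fractions $p/q$ are always in lowest terms. Let $\Q_n$ be the set of fractions $p/q\ge1$ with $(q,p)\notin\Lambda$. These are the fractions with odd numerator if $n$ is odd, and those with odd denominator if $n$ is even. The set $\Lambda$ is one of the three nonzero classes of $\Z^2$ modulo $2$, and vectors from two different nonzero classes have odd determinant. Hence
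\begin{equation}\label{odd}
kp-lq\ \text{ is odd whenever }(k,l)\in\Lambda\text{ and }p/q\in\Q_n .
\end{equation}

Put $D_a(t)=\rho^{-1}\big(WG(at)-G(t)\big)$, so that $w(a)\le W$ if and only if $D_a\ge0$. For $(k,l)\in\Lambda$, let
\[
u=t+\omega(t)-\pi k,\qquad v=at+\omega(at)-\pi l .
\]
Unless $(k,l)$ is prescribed, we choose it so that $|u|,|v|\le\pi$. From \eqref{dec} we get the two identities on which the proofs rest:
\begin{align}
D_a(t)&=A(t)(1-\cos u)+WA(at)(1-\cos v)-\delta_a(t),\label{D}\\
au-v&=a\omega(t)-\omega(at)-\pi(ak-l),\label{phase}
\end{align}
where $\delta_a(t)=A(t)+WA(at)+\rho^{-1}\big(M(t)-WM(at)\big)$. By \eqref{asy} and the choice of $W$, uniformly in $a\ge1$,
\begin{equation}\label{eta}
\delta_a(t)=\frac{\eta(a)}{t^2}+O(t^{-4}),\qquad
\eta(a)=b_2-\frac{b_0}{\rho}+\frac{W}{a^2}\Big(b_2+\frac{b_0}\rho\Big).
\end{equation}
The function $\eta$ is decreasing. It is positive for $a<a_n$ and negative for $a>a_n$.

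\begin{remark}\label{strict}
{\rm If $a=p/q\in\Q_n$ and $D_a>0$ on $(0,\infty)$, then $w(a)<W$. Indeed, $G(t)/G(at)\to a^{-2n}\le1$ as $t\to0$. As $t\to\infty$, \eqref{odd} and \eqref{phase} give $|au-v|\ge\pi/q-o(1)$, so that $\liminf D_a(t)>0$ by \eqref{D}.}
\end{remark}

For $1\le a<a_n$, consider the compact interval of positive length
\[
J(a)=\Big\{Q\in\R:\ \big(\pi^2Q-b_1(a-a^{-1})\big)^2\le2\,(a^2+W^{-1})\,\eta(a)\Big\}.
\]
At high frequencies, $D_a$ becomes negative when $k(ak-l)$ falls in this interval. The precise statement is as follows.

\begin{prop}\label{window}
Let $\alpha_j\ge1$ and $\alpha_j\to a\in[1,a_n)$. The following assertions hold.
\begin{enumerate}
\item If $t_j\to\infty$ and $D_{\alpha_j}(t_j)\le0$, then there are $(k_j,l_j)\in\Lambda$ with $t_j-\pi k_j\to0$ such that $k_j(\alpha_jk_j-l_j)$ is bounded and has all its limit points in $J(a)$.
\item If $(k_j,l_j)\in\Lambda$, $k_j\to\infty$, and $k_j(\alpha_jk_j-l_j)$ tends to an interior point $Q$ of $J(a)$, then $w(\alpha_j)>W$ for all large $j$.
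\end{enumerate}
\end{prop}

\pf We drop the index $j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(au-v)^2\le(a^2+W^{-1})(u^2+Wv^2),
\end{equation}
and equality can be attained for any prescribed value of $au-v$.

In the first case, \eqref{D} and \eqref{eta} force $u,v=O(1/t)$. Hence $t-\pi k\to0$ and $t^2(u^2+Wv^2)\le2\eta(a)+o(1)$. Multiplying \eqref{phase} by $t$, we see that $k(\alpha k-l)$ is bounded and that
\begin{equation}\label{lim}
t(\alpha u-v)=b_1(a-a^{-1})-\pi^2k(\alpha k-l)+o(1).
\end{equation}
Now \eqref{cs} gives the assertion.

In the second case, take $t=\pi k+s/k$ with $s$ fixed. Then $tu\to\pi s+b_1$, and \eqref{lim} holds again. Choose $s$ so that the limits of $tu$ and $tv$ give equality in \eqref{cs}. Then
\[
t^2D_\alpha(t)\to\frac{\big(\pi^2Q-b_1(a-a^{-1})\big)^2}{2(a^2+W^{-1})}-\eta(a)<0 .
\]
\eop

\begin{theorem}\label{general}
For every integer $n\ge2$ the following assertions hold.
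\begin{enumerate}
\item If $a\notin\Q_n$, then $w(a)\ge W$. If $p/q\in\Q_n$, then $w(p/q)\ge W-5/p^2$.
\item For every $a\ge1$, $\ \lim_{b\to a,\,b\ne a}w(b)=\max\{w(a),W\}$. Thus $w$ is discontinuous exactly where $w<W$.
\item The set $E\cap(1,a_n)$ has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\pf 1. For $(k,l)\in\Lambda$ and $t=\pi l/a\to\infty$,
\[
\frac{G(t)}{G(at)}=\frac{1+\rho\cos\pi(l/a-k)}{1-\rho}+o(1).
\]
If $a$ is irrational, we can make $l/a-k\to0$ by Kronecker's theorem. If $a=p/q$ with $(q,p)\in\Lambda$, we take for $(k,l)$ the odd multiples of $(q,p)$. If $p/q\in\Q_n$, the solutions of $lq-kp=1$ alternate between the two nonzero classes that do not contain $(q,p)$, and one of these is $\Lambda$. Hence $W-w(p/q)\le1-\cos(\pi/p)\le5/p^2$.

2. The lower limit is at least $w(a)$ by semicontinuity. It is at least $W$ by the first assertion, since the numerators of rational $b\ne a$ tend to infinity as $b\to a$. For the upper limit, note that $G(t)/G(bt)\to G(t)/G(at)$ uniformly on each interval $(0,T]$, while $G(t)/G(bt)\le W+O(1/T)$ for $t\ge T$.

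3. Let $a\in(1,a_n)$ be irrational, with convergents $p_j/q_j$. The vectors $(q_j,p_j)$, $(q_{j+1},p_{j+1})$ and their sum represent all three nonzero classes, and each of them satisfies $k|ak-l|\le2$. So there are $(k_j,l_j)\in\Lambda$ with $k_j\to\infty$ and $k_j|ak_j-l_j|\le2$. Let $J'$ be the closed middle third of $J(a)$. The interval
\[
\{b:\ k_j(bk_j-l_j)\in J'\}
\]
has length $|J'|k_j^{-2}$ and lies within $O(k_j^{-2})$ of $a$. It misses $E$ for large $j$, since otherwise a subsequence would contradict Proposition~\ref{window}(2). Hence $a$ is not a density point of $E$, and Lebesgue's density theorem completes the proof. \eop

\subsection{Large ratios}

To prove positive definiteness we must control $G$ at all frequencies. The next proposition says that $G$ stays below its upper limit. This is false for $n=2$, where $M=1$ and $A>1$.

\begin{prop}\label{sup}
If $n\ge3$, then $G(t)<1+\rho$ for all $t>0$.
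\end{prop}

\pf Put $y=t^{-2}$. For $n=3$, \eqref{MA} gives $M=1-6y$ and
\[
A^2=1+33y+576y^2<(1+24y)^2 ,
\]
so that $M+\rho A<1+\rho$. For $n=4$ it gives $M=1-24y$ and, if $y\le1/3$,
\[
A^2=1+78y+3789y^2+99225y^3<(1+192y)^2 .
\]
Remark~\ref{incr} covers the remaining values of $t$.

Let $n\ge5$. We first show that
\begin{equation}\label{key}
3G''+\frac6t\,G'+\kappa G\ge0 .
\end{equation}
Write $X=x^2$ and $\mathcal T[f]=L(t^{n-1}f)/(n!\,Z^{n+2})$. On the transform $L(t^{n-1}f)$, the map $f\mapsto tf'$ acts as $-n-x\,d/dx$, and the map $f\mapsto t^2f$ acts as $d^2/dx^2$. Starting from $L(t^{n-1}G)=(n-1)!\,Z^n$, we find
\begin{equation}\label{T}
\begin{aligned}
\mathcal T[G]&=X(1+X)^2/n, & \mathcal T[t^2G]&=(n+1)(1+3X)^2-6X(1+X),\\
\mathcal T[tG']&=2X^2(1+X), & \mathcal T[t^2G'']&=X^2\big((4n-2)X-6\big).
\end{aligned}
\end{equation}
Therefore
\[
\mathcal T[3t^2G''+6tG'+t^2\kappa G]=(n+1)(1+3X)(1+3X^2).
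\]
Moreover,
\[
(1+3X)(1+3X^2)Z^{n+2}=(-Z')\cdot(ZZ''-Z'^2)\cdot Z^{n-4}.
\]
The three factors are the Laplace transforms of the nonnegative functions
\[
tg_1(t),\qquad \frac12\int_0^t(t-2s)^2g_1(s)g_1(t-s)\,ds,\qquad g_{n-4}(t).
\]
This proves \eqref{key}.

Next we use an energy argument in the manner of Sonin \cite[Section~7.31]{szego}. For $s>0$ put
\[
\mathcal E_s=\kappa(G-s)^2+2(G-s)G''-G'^2 .
\]
By \eqref{ode} and the asymptotics of $G$,
\[
\mathcal E_s'=\kappa'\,(G-s)\Big(\frac{2n-1}3\,G-s\Big),\qquad \mathcal E_s(\infty)=(s-1)^2-\rho^2 .
\]
If the proposition fails, then $G$ attains a global maximum $H\ge1+\rho$ at some point $t_0$. By \eqref{key},
\[
\mathcal E_{H/3}(t_0)=\tfrac49H\big(\kappa(t_0)H+3G''(t_0)\big)\ge0 .
\]
The function $\mathcal E_{H/3}$ increases strictly while $G>H/3$, and it is nonpositive wherever $G=H/3$. Hence $G>H/3$ on $[t_0,\infty)$. As $n\ge5$, we get $\frac{2n-1}3G>H$ there. So $\mathcal E_H'$ is nonpositive on $[t_0,\infty)$, and it is not identically zero. Since $\mathcal E_H(t_0)=0$, it follows that $(H-1)^2<\rho^2$, a contradiction. \eop

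For $n=3$ we also need explicit information.

\begin{lemma}\label{three}
Let $n=3$. If $a\ge4$ or $a=11/4$, then $D_a>0$ on $(0,\infty)$.
\end{lemma}

\pf Here $D_a(t)=\frac53\cdot4G(at)-4G(t)$, $Ae^{i\omega}=1-24t^{-2}+9i/t$, and $\eta(a)=67.5a^{-2}-7.5\le1.43$. Also, $k$ is odd and $l$ is even.

Let first $t\le5$. We have $V(t)\le4G(t)\le t^6/5040$ for all $t>0$, where $V=4-24t^{-2}-A$ is increasing, $V(\sqrt{18})>1/2$ and $V(11)>2$. If $at\le\sqrt{18}$, Remark~\ref{incr} gives $D_a(t)>0$. If $at>\sqrt{18}$ and $t\le4$, then $D_a(t)>5/6-4^6/5040>0$. If $4\le t\le5$, then $at\ge11$ and $D_a(t)>10/3-5^6/5040>0$.

Now suppose that $t\ge5$ and $D_a(t)\le0$. Since $1\le A\le1+16.5t^{-2}+152t^{-4}$, identity \eqref{D} yields
\begin{equation}\label{star}
(1-\cos u)+\tfrac53(1-\cos v)\le\eta(a)t^{-2}+157t^{-4}.
\end{equation}
For $5\le t\le7$ the right side is below $0.31$. But then $0<\omega<\pi/2$, so that $|u|>0.85$ and $1-\cos u>0.33$. Thus $t>7$. If $a\ge4$, then $\eta(a)<-3.28$ and the right side of \eqref{star} is negative, which is impossible.

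It remains to treat $a=11/4$ and $t>7$. Now \eqref{star} gives $|u|,|v|<0.45$, and therefore
\begin{equation}\label{star2}
0.49\,t^2\big(u^2+\tfrac53v^2\big)\le1.43+157t^{-2}.
\end{equation}
The derivative of $9/t-\omega$ is $-81t^{-4}(t^4+64t^2)/(t^4+33t^2+576)$, so that $0\le9/t-\omega\le54t^{-3}$. Put $r=11k-4l$. Combining \eqref{phase}, \eqref{cs} and \eqref{star2}, we get
\begin{equation}\label{star3}
\Big|\frac{\pi rt}4-\frac{945}{44}\Big|\le\frac{149}{t^2}+4.09\Big(1.43+\frac{157}{t^2}\Big)^{1/2}.
\end{equation}
The right side is below $12$, whence $12<rt<43$. We also have $k\ge3$, $\pi k-2<t<\pi k+0.45$ and $k\equiv3r\pmod 8$. So $r\in\{1,3,5\}$. The value $r=3$ requires $k\ge9$, and $r=5$ requires $k\ge7$; both make $rt$ too large. For $r=1$ only $k=11$ is possible. In that case $t>32$, so $\omega<0.29$, and $|u|<0.06$ by \eqref{star2}. Hence $t>34.2$. The left side of \eqref{star3} then exceeds $5.38$, while the right side is below $5.25$. This contradiction proves the lemma. \eop

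\begin{theorem}\label{thomae}
Let $n\ge3$. There are constants $\bar a_n>a_n$ and $c>0$ such that, for every $a\ge\bar a_n$,
\[
w(a)=W\quad\text{if }a\notin\Q_n,\qquad\quad
\frac{c}{p^2}\le W-w(a)\le\frac5{p^2}\quad\text{if }a=\frac pq\in\Q_n .
\]
On $[\bar a_n,\infty)$ the discontinuities of $w$ are therefore exactly the points of $\Q_n$. One can take $\bar a_3=4$.
\end{theorem}

\pf Fix $a'>a_n$, with $a'=4$ if $n=3$. Since $\eta(a)\le\eta(a')<0$ for $a\ge a'$, \eqref{D} and \eqref{eta} provide $T$ such that
\[
D_a(t)\ge c\,(u^2+v^2+t^{-2})>0,\qquad t\ge T,\quad a\ge a'.
\]
If moreover $a=p/q\in\Q_n$, we divide \eqref{phase} by $a$ and use \eqref{odd} to get $\pi/p\le|u|+|v|+C/t$. As $G$ is bounded, this gives $W-G(t)/G(at)\ge c/p^2$ for $t\ge T$.

By Remark~\ref{incr}, and because $G(0+)=0<\inf_{[1,\infty)}G$, there is $t_1\in(0,T)$ with $G(t)\le G(at)$ for all $t\le t_1$ and $a\ge1$. On the remaining interval, Proposition~\ref{sup} gives
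\[
\limsup_{a\to\infty}\ \max_{t_1\le t\le T}\frac{G(t)}{G(at)}\le\frac{\max_{[t_1,T]}G}{1-\rho}<W .
\]
Hence there is $\bar a_n\ge a'$ such that $G(t)/G(at)\le W-c$ for $t\le T$ and $a\ge\bar a_n$. When $n=3$, Lemma~\ref{three} and compactness extend this to all $a\ge4$, with a smaller $c$. We have proved the upper bounds for $w$. The rest follows from Theorem~\ref{general}. \eop

We can now describe the admissible ratios for the difference \eqref{diff}.

\begin{theorem}\label{ratios}
Let $n\ge3$ and $0<\gamma<\log W/\log\bar a_n$. Put $\varepsilon=2\nu-1+\gamma$ and $a_*=W^{1/\gamma}$. Then
\[
S_\varepsilon=R_\varepsilon\cup[a_*,\infty),\qquad R_\varepsilon\subset\Q_n\cap(1,a_*),
\]
and the following assertions hold.
\begin{enumerate}
\item There are $C_1,C_2>0$, depending on $n$ and $\gamma$, such that a fraction $p/q\in\Q_n\cap(1,a_*)$ belongs to $R_\varepsilon$ if $a_*-p/q\le C_1q^{-2}$, and only if $a_*-p/q\le C_2q^{-2}$. In particular, $R_\varepsilon$ can accumulate only at $a_*$.
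\item The set $R_\varepsilon$ is infinite for almost every $\gamma$ in the stated range. It is finite when $a_*$ is rational.
\end{enumerate}
\end{theorem}

\pf Note that $a_*>\bar a_n$. If $a\ge a_*$, then $w(a)\le W\le a^\gamma$, so that $a\in S_\varepsilon$ by \eqref{w}. If $1<a<a_*$, then $a\in S_\varepsilon$ if and only if $W-w(a)\ge a_*^\gamma-a^\gamma$, and the right side is comparable to $a_*-a$. Theorem~\ref{general}(1) now shows that $R_\varepsilon\subset\Q_n$ and provides $C_2$. Theorem~\ref{thomae} provides $C_1$, which we take smaller than $a_*-\bar a_n$.

If $a_*$ is rational with denominator $q_*$, then $a_*-p/q\ge1/(qq_*)$, and $R_\varepsilon$ is finite. For $\tau>0$, let $N_\tau$ be the set of $x>1$ for which no $p/q\in\Q_n$ satisfies $0<x-p/q<\tau q^{-2}$. Of any two consecutive convergents of an irrational $x>1$, at least one lies in $\Q_n$. For such a convergent, the interval $(p/q,\,p/q+\tau q^{-2})$ misses $N_\tau$ and lies within $(1+\tau)q^{-2}$ of $x$. So $N_\tau$ has no irrational density point, and it is a null set. If $a_*\notin\bigcup_jN_{1/j}$, the first assertion shows that $R_\varepsilon$ is infinite. Finally, $\gamma\mapsto a_*$ is a diffeomorphism. \eop

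For an explicit example, take $n=3$ and $a_*=[5;2,4,6,8,\dots]$. Every convergent has odd numerator, so all but finitely many of the convergents below $a_*$ are isolated points of $S_\varepsilon$.

\subsection{Small ratios}

By Theorem~\ref{general}, the weight $W$ fails for almost every ratio below $a_n$. We now show that it can still succeed on a large Cantor set. The construction uses continued fractions with large partial quotients, and the value $1/2$ comes from the same source as in Good's work \cite{good}.

\begin{prop}\label{cantor}
Suppose that $1\le p/q<a_n$, that $w(p/q)<W$, and that $J(p/q)$ contains no odd integer. Then every right neighbourhood of $p/q$ contains a subset of $E$ of Hausdorff dimension greater than $1/2$, and infinitely many discontinuities of $w$.
\end{prop}

\pf By Theorem~\ref{general}, $(q_0,p_0):=(q,p)\notin\Lambda$. Choose integers $q_{-1}\ge0$ and $p_{-1}$ with $p_{-1}q-q_{-1}p=1$. After adding $(q,p)$ if necessary, we have $(q_{-1},p_{-1})\notin\Lambda$. Let $K_N$ be the set of the numbers
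\[
a=\frac{p\xi+p_{-1}}{q\xi+q_{-1}},\qquad \xi=[d_1;d_2,d_3,\dots],
\]
where the continued fraction is finite or infinite, and all $d_j$ are even and at least $N\ge2$. Then $0<a-p/q\le1/N$. Define
\[
(q_j,p_j)=d_j(q_{j-1},p_{j-1})+(q_{j-2},p_{j-2}),\qquad \lambda_j=aq_j-p_j .
\]
Since the $d_j$ are even, every $p_j/q_j$ with $j\ge0$ lies in $\Q_n$. For $j\ge0$, as long as $d_{j+1}$ exists, the usual formulas for continued fractions give
\begin{equation}\label{cf}
q_{j+1}\ge Nq_j,\qquad 1-N^{-2}\le q_{j+1}|\lambda_j|\le1 .
\end{equation}
If the expansion ends with $d_r$, then $\lambda_r=0$.

We claim that, for large $N$, $D_a>0$ for all $a\in K_N$. Otherwise, along a sequence $N\to\infty$, there are $a\in K_N$ and $t>0$ with $D_a(t)\le0$. The bound on $G'/G$ gives
\[
0<\log\frac{W}{w(p/q)}\le\log\frac{G(pt/q)}{G(at)}\le\frac{C(1+t)}N ,
\]
so that $t\ge cN$ for large $N$, with $c>0$ depending on $p/q$. Proposition~\ref{window}(1) yields $(k,l)\in\Lambda$ with $k\ge\sqrt N\,q$ for large $N$, such that $Q=k(ak-l)$ is bounded and has its limit points in $J(p/q)$.

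Choose $j\ge0$ with $\sqrt N\,q_j\le k<\sqrt N\,q_{j+1}$. This is possible also when the expansion ends with $d_r$, because then $k\le|Q|q_r$ by \eqref{odd}. Again by \eqref{odd}, the integers
\[
z_s=lq_s-kp_s=k\lambda_s-q_s(ak-l),\qquad s=j,\ j+1,
\]
are odd. The choice of $j$ and \eqref{cf} give $q_j|ak-l|\le|Q|N^{-1/2}$ and $k|\lambda_{j+1}|\le N^{-1/2}$. Therefore
\[
k|\lambda_j|=|z_j|(1+o(1)),\qquad q_{j+1}|ak-l|=|z_{j+1}|(1+o(1)).
\]
Multiplying these relations and using \eqref{cf}, we get $|Q|=|z_jz_{j+1}|(1+o(1))$. So the limit points of $Q$ are odd integers. This contradicts the hypothesis on $J(p/q)$ and proves the claim.

Thus $K_N\subset E$ for large $N$. By Remark~\ref{strict} and Theorem~\ref{general}(2), $w$ is discontinuous at every rational point of $K_N$.

Finally, choose a finite set of even integers $d\ge N$ with $\sum(d+1)^{-1}>1$. The contractions $x\mapsto1/(d+x)$ of $[0,1]$ have disjoint images, and they multiply distances by at least $(d+1)^{-2}$. By \cite[Proposition~9.7]{falconer}, the dimension of their attractor is at least the root $s$ of $\sum(d+1)^{-2s}=1$, and this root exceeds $1/2$. The map $1/\xi\mapsto a$ is bi-Lipschitz and sends the attractor into $K_N$. \eop

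For large $n$, the low frequencies are handled by the following lemma.

\begin{lemma}\label{saddle}
For all sufficiently large $n$, the function $G$ increases on $(0,2n^5]$.
\end{lemma}

\pf Given $t\le2n^5$, choose $x>0$ such that $xt=n(1+2\sigma)$, where $\sigma=x^2/(1+x^2)$. Then $\sigma\ge1/(5n^8)$. By \eqref{T}, $L(t^nG')(z)=2\,n!\,z^3Z(z)^{n+1}$. Inversion along the line $z=x(1+is)$ shows that $G'(t)$ is a positive multiple of
\[
I=\int_\R e^{in(1+2\sigma)s}\,\psi(s)^{n+1}(1+is)^3\,ds,
\]
where $1/\psi(s)=(1+is)\chi(s)$ and $\chi(s)=1+2i\sigma s-\sigma s^2$. Minimizing over $\sigma$ gives $|\chi|^2\ge4/(4+s^2)$. Hence $|\psi|^2\le e^{-3s^2/8}$ for $|s|\le1$, and $|\psi|^2\le5/8$ for $|s|\ge1$. Moreover $|\chi|\ge1$ for $s^2\ge2/\sigma$, so that $\int|\psi|^5|1+is|^3ds=O(\sigma^{-2})$. The range $|s|\ge1$ thus contributes $O(n^{16}(5/8)^{n/2})$ to $I$. Near the origin,
\[
\log\psi(s)=-i(1+2\sigma)s-\tfrac12\zeta s^2+O(|s|^3),\qquad \zeta=1-2\sigma+4\sigma^2\in[\tfrac34,3].
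\]
All these implied constants are absolute. After rescaling $s$ by $\sqrt n$, dominated convergence gives $\sqrt n\,I=\sqrt{2\pi/\zeta}+o(1)$, uniformly in $t$. \eop

\begin{theorem}\label{fractal}
The following assertions hold for the null set $E\cap(1,a_n)$.
\begin{enumerate}
\item If $n=2$ or $n=3$, it has Hausdorff dimension greater than $1/2$, and it contains infinitely many discontinuities of $w$.
\item Its Hausdorff dimension tends to $1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\pf 1. We apply Proposition~\ref{cantor}. For $n=2$, take $p/q=1$. Then $w(1)=1<W$, and $J(1)=\{|Q|\le\sqrt{48}/\pi^2\}\subset(-1,1)$. For $n=3$, take $p/q=11/4<a_3=3$. Lemma~\ref{three} and Remark~\ref{strict} give $w(11/4)<W$, and $J(11/4)\subset(1.6,2.7)$.

2. In this part, implied constants do not depend on $n$. Fix $B\in\N$ and consider
\[
a=1+1/\xi,\qquad \xi=[d_0;d_1,d_2,\dots],\quad d_0=\lceil1/(a_n-1)\rceil,\quad 1\le d_j\le B\ \ (j\ge1),
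\]
with an infinite expansion. The Hausdorff dimension of the set of these $a$ depends only on $B$, and it tends to $1$ as $B\to\infty$ by Jarn\'{\i}k's theorem \cite{jarnik}. Since $a_n-1=O(\rho)$, we have $0<a_n-a=O(\rho^2)$, and so $\eta(a)=O(n^3\rho)$. It suffices to show that all these $a$ lie in $E$ once $n$ is large.

Suppose, on the contrary, that $D_a(t)<0$ for some such $a$ and some $t$, along a sequence $n\to\infty$. By Lemma~\ref{saddle}, $t\ge n^5$. The $j$-th coefficients of the two sums in \eqref{MA} are bounded by $n^{3j}$ and $(2n^2)^j$, respectively. Hence the remainders for $\omega$ and $A$ in \eqref{asy} are $O(n^6t^{-3})$ and $O(n^8t^{-4})$. The $j$-th term of $M(t)-WM(at)$ carries the factor $1-Wa^{-2j}=O(j\rho)$ for $j\ge1$. Consequently,
\begin{align*}
t^2\delta_a(t)&=\eta(a)+O(n^8t^{-2})=o(1),\\
t\big(a\omega(t)-\omega(at)\big)&=O(n^2\rho+n^6t^{-2})=o(1).
\end{align*}
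Now \eqref{D} gives $u,v=o(1/t)$. Then $k\sim t/\pi$, and \eqref{phase} gives $k(ak-l)=o(1)$.

The integer $r=l-k$ is odd, and $k/\xi-r=ak-l=o(1)$. So $r\ge1$ and $k/\xi\ge r/2$. Since $d_j\le B$ for $j\ge1$, we have $r|r\xi-k|\ge1/(B+2)$. Therefore
\[
k|ak-l|=\frac k\xi\,|k-r\xi|\ge\frac1{2(B+2)},
\]
a contradiction. \eop

\section{Connections with earlier work}

Table~\ref{tab} lists the constants for some Wendland functions in common use. By Theorems~\ref{thomae} and~\ref{fractal}, the least weight $w$ has infinitely many discontinuities for every integer $n\ge2$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$h$, up to a factor & $m$ & $\nu$ & $n$ & $W$ & $a_n$\\
\hline
$(1-x)_+^3(1+3x)$ & $1$ & $2$ & $2$ & $3$ & $\infty$\\
$(1-x)_+^2$ & $3$ & $1$ & $2$ & $3$ & $\infty$\\
$(1-x)_+^4(1+4x)$ & $3$ & $2$ & $3$ & $5/3$ & $3$\\
$(1-x)_+^6(3+18x+35x^2)$ & $3$ & $3$ & $4$ & $9/7$ & $\sqrt{33/17}$\\
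\hline
\end{tabular}
\caption{The critical weight $W$ and the threshold $a_n$.}\label{tab}
\end{center}
\end{table}

The sufficient conditions of \cite[Theorem~2]{pzb} require $\mu\ge n+1$, and the discontinuities found here cannot be seen in that range. Indeed, for any $\mu>n$, identity \eqref{lap} replaces $G(t)$ by $\int_0^1s^{n-1}(1-s)^{\mu-n-1}G(st)\,ds$. This function has a positive limit at infinity by the Riemann--Lebesgue lemma, and the argument for Theorem~\ref{general}(2) then shows that the least weight is continuous.

The case $n=1$, which we have excluded, is the triangle function on the line. There $G(t)=1-\cos t$ has zeros, and one rescaled density can dominate another only if the ratio of the supports is an integer. This accounts for the role of integers in \cite{mz}. For $n\ge2$ the density is strictly positive, and it is known to be comparable to $t^{-2n}$ at infinity (see \cite{wen98} and \cite[Remark~2]{pzb}). Proposition~\ref{sup} gives the best constant in the upper estimate when $n\ge3$.

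By Aronszajn's inclusion theorem \cite{aronszajn}, $w(a)$ is the squared norm of the embedding of the native space of $h$ into that of $a^{2\nu-1}h(\cdot/a)$. Zhang and Zhao \cite{zz} express such norms as suprema of ratios of spectral densities, as in \eqref{w}. For rescaled Gaussian and exponential kernels they find simple powers of the ratio. In statistical terms, $w(a)$ is the worst factor by which the variance of a linear combination of observations is underestimated when the support is overstated by the factor $a$ and the microergodic parameter of \cite{bffp} is held fixed.

The idea that the sign of an exponential polynomial with two frequencies can encode the quality of rational approximations appears in Chonev, Ouaknine and Worrell \cite{cow}, who construct such functions to obtain a hardness result in terms of Lagrange constants. Proposition~\ref{window} is of the same kind. In our setting the function is prescribed, and its sign has to be controlled on the whole half-line.

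Some questions are left open. We do not know whether $E\cap(1,a_n)$ has positive dimension for the finitely many $n\ge4$ that Theorem~\ref{fractal} does not reach; by Proposition~\ref{cantor}, one suitable fraction would suffice in each case. We have not treated non-integer $n$, and so our results do not cover the polynomial Wendland functions in even dimensions.

\end{document}
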